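\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\PP{\mathbb{P}} \def\QQ{\mathbb{Q}} \def\RR{\mathbb{R}}
\def\EE{\mathbb{E}} \def\FF{\mathbb{F}} \def\GG{\mathbb{G}}
\def\sE{\mathsf{E}} \def\Eu{\mathbb{E}^{\bar u}}
\def\cE{\mathcal{E}} \def\cF{\mathcal{F}} \def\cG{\mathcal{G}}
\def\cZ{\mathcal{Z}} \def\fm{\mathfrak{m}}
\def\vp{\varphi} \def\vare{\varepsilon} \def\one{\mathbf{1}}

\begin{document}

\title[Existence and switching under controlled fractional noise]
{Existence and Locally Finite Switching of Optimal Controls for a Class of
Partially Observed Systems Driven by Fractional Brownian Motion with $H<1/2$}
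\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study partially observed control problems on $[0,T]$ with finitely many
actions, in which the action selects the coefficient of an additive fractional
Brownian motion with Hurst parameter $H<1/2$. There is no switching cost and no
convexity in the control. Our main result concerns cascade systems: a nonlinear
controlled signal, observed in noise, drives a linear output, which carries the
controlled fractional noise and has a convex running cost and a uniformly convex
terminal cost. If the action is prescribed on an initial interval, there is an
optimal control adapted to the observation, and every optimal control has a
finite expected number of switches before each $T'<T$. Both conclusions can fail
for every $H\ge1/2$. Without the cascade structure, and for $1/4<H<1/2$, we prove
an interior switching bound for optimal controls that satisfy a moment condition
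and a strengthened Legendre condition. The main tool is a monotonicity formula
for Poisson sample-and-hold.
\end{abstract}

\maketitle

\section{Introduction and problem formulation}

Fix $T>0$ and a filtered probability space $(\Omega,\cF,\FF,\PP)$ satisfying the
usual conditions. It carries a multidimensional $\FF$-Brownian motion $(W,\zeta)$
and two independent fractional Brownian motions (fBms) $B=(B^1,\dots,B^d)$ and
$\tilde B$, whose whole paths are $\cF_0$-measurable. The Hurst parameter of $B$
is $H$. That of $\tilde B$ is any number in $(1/3,1)$.

The state takes values in $\RR^n$ and solves
\begin{equation}\label{state}
dX^u_t=b(t,X^u_t,u_t)\,dt+\sigma(t,X^u_t,u_t)\,dW_t+a(u_t)\,dB_t,\qquad X_0^u=x_0 .
\end{equation}
The controller sees only the process
\begin{equation}\label{obs}
d\xi_t=h(t,X^u_t)\,dt+\sum_jC_j(t)\xi_t\,d\tilde B^j_t+d\tilde W^u_t,\qquad \xi_0=0,
\end{equation}
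where the $C_j$ are smooth matrix functions. We use the reference probability
formulation. As in Zheng and Hu \cite{ZH}, let
$d\Lambda_t=-\sum_j\Lambda_tC_j(t)\,d\tilde B^j_t$, $\Lambda_0=\mathrm{Id}$, in
the Young or rough sense. Put $\xi_t=\Lambda_t^{-1}\int_0^t\Lambda_r\,d\zeta_r$ and
\[
\rho^u_t=\exp\Big\{\int_0^th(r,X_r^u)\cdot d\zeta_r-\frac12\int_0^t|h(r,X^u_r)|^2dr\Big\}.
\]
Under $d\PP^u=\rho_T^u\,d\PP$, the process
$\tilde W^u=\zeta-\int_0^\cdot h(r,X_r^u)\,dr$ is a Brownian motion independent of
$(W,B,\tilde B)$, and \eqref{obs} holds. The cost to be minimized is
\begin{equation}\label{cost}
J(u)=\EE^u\Big[\Phi(X^u_T)+\int_0^Tf(t,X^u_t,u_t)\,dt\Big].
\end{equation}

Let $\GG=(\cG_t)$ be the usual augmentation of the filtration of $\xi$. Fix an
action set $U$, an initial action $u_0\in U$ and a time $t_0\in[0,T)$. A control
is \emph{admissible} if it is $U$-valued and $\GG$-progressive, equals $u_0$ on
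$[0,t_0)$, and almost every path of $a(u)$ is a Wiener integrand for $B$. Since
$u$ and $B$ are independent under $\PP$, the last term in \eqref{state} is then a
Wiener integral conditionally on $u$. We use the following assumptions.

\begin{enumerate}
\item[\bf(H1)] $U$ is finite and $a:U\to\RR^{n\times d}$ is injective. We put
$a_0=a(u_0)$, and let $V\subset\RR^n$ be the span of the columns of the matrices
$a(v)-a_0$, $v\in U$.

\item[\bf(H2)] $b,\sigma,h,f,\Phi$ are Borel and $C^3$ in $x$, and $f,\Phi\ge0$.
The following are bounded: $h$; the values of $b,\sigma,f,f_x$ at $x=0$; the
$x$-derivatives of $b,\sigma,h$ of orders $1,2,3$; and those of $f,\Phi$ of orders
$2,3$.

\item[\bf(H3)] The state splits as $x=(x',x'')$ with $V\subset\{x'=0\}$. The
functions $\sigma$ and $h$ do not depend on $x''$, and
$b(t,x,u)=b_0(t,x',u)+Ax$, where $Ax=(0,A''x'')$ for a constant matrix $A''$.
Moreover $\Phi_{x''x''}\ge c_0\,\mathrm{Id}$ for some $c_0>0$, and $f_{x''x''}$ is
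nonnegative definite and independent of $u$.
\end{enumerate}

Assumptions {\bf(H1)} and {\bf(H2)} are always in force. A system that also
satisfies {\bf(H3)} is called a \emph{cascade system}. Its signal $X'$ is nonlinear
and has controlled drift and diffusion. It may be driven by the same $B$ as the
output $X''$, so the observation can carry information about the controlled noise.
One example is a price $X'$ driven by $B$ and observed through \eqref{obs}, with
finitely many positions $u$, wealth $X''=\int u\,dX'$, and terminal cost
$(X''_T-c)^2$.

Zheng and Hu \cite{ZH} extend Peng's maximum principle \cite{Peng} to partially
observed systems whose fractional coefficient is linear in the state. For other
maximum principles with an uncontrolled fractional or rough coefficient, see
\cite{BJ,HZ,FHTZ}. A controlled coefficient is treated for $H>1/2$ in \cite{HHS}.
A necessary condition of this kind presupposes an optimal control. For a nonconvex
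action set and partial observation, there are two obstacles to existence. First,
minimizing sequences may chatter. Second, compactness yields only wide-sense
controls, which need not be functions of the observation (Fleming and Pardoux
\cite{FP}), and an observation-adapted optimum may fail to exist \cite{BKR}. When
the control multiplies a rough noise, the pathwise problem can also degenerate
\cite{DFG}, and time regularity of the control is usually imposed or penalized
\cite{MN,AC}.

We show that controlled fractional noise with $H<1/2$ can itself remove both
obstacles and produce the time regularity.
\begin{enumerate}
\item[(i)] For cascade systems with $0<H<1/2$ and $t_0>0$, an optimal admissible
control exists. Every optimal control has a finite expected number of switches in
$[0,T']$ for each $T'<T$ (Theorem \ref{t.exist}).
\item[(ii)] For every $H\in[1/2,1)$, each of these conclusions fails for some
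cascade system (Proposition \ref{p.sharp}).
\item[(iii)] Let $1/4<H<1/2$, and do not assume {\bf(H3)}, so that the controlled
noise may act nonlinearly on the dynamics and on the sensor. Suppose that an
optimal control satisfies a moment condition, and a strengthened Legendre condition
on an open interval. Then it has a finite expected number of switches in every
compact subinterval (Theorem \ref{t.reg}).
\end{enumerate}
We do not prove existence in the setting of (iii), and we do not exclude an
accumulation of switches at $T$. Our $a$ does not depend on the state and our $h$
does not depend on the control, so our model does not contain that of \cite{ZH}.

The mechanism is as follows. For $H<1/2$, the variance of $\int\one_S\,dB$ is a
fractional perimeter of the set $S$, so rapid switching creates noise. This
amplification is known from the averaging theory of Hairer and Li \cite{HL}.
Deterministic minimizers of the fractional perimeter have a regularity theory, due
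to Caffarelli, Roquejoffre and Savin \cite{CRS}; see \cite{CSV} for perimeter bounds
for stable sets. The closest control result that we know is that of Antil and Manns
\cite{AM}, who add a fractional perimeter to a deterministic integer control problem
and obtain existence by compactness. In our problem the competitors must be adapted.
A short visit to an action cannot be erased, because its length is unknown when it
begins.

We therefore compare an optimal control with its sample-and-hold versions along a
Poisson clock. A single clock rate gives no useful inequality. However, a weighted
integral of the comparisons over the rate equals the increment of a positive
functional, which in the limit sums the squared jumps (Lemma \ref{l.mono}). Once the
switching times are known to be locally finite, the randomization in a wide-sense
optimum can be removed one switch at a time.

The paper is organized as follows. Section 2 collects preliminary facts. Section 3
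expands the cost under a perturbation in a short window. Section 4 proves the
monotonicity formula, Section 5 the switching bound, and Section 6 existence.
Section 7 treats $H\ge1/2$. The estimates for the state equation are proved in the
appendix.

\section{Preliminary}

Except in Section 7, we take $0<H<1/2$ and put $s=1-2H\in(0,1)$. Up to the end of
Section \ref{s.mom}, we use only the following property of $\GG$:
\begin{equation}\label{standing}
\text{$\GG\subset\FF$ satisfies the usual conditions, and $W$, $B$,
$\sigma(\zeta)\vee\cG_T$ are independent.}
\end{equation}
This will allow us to enlarge $\GG$. Expectations $\EE$ and norms $\|\cdot\|_p$ refer
to $\PP$, and $p$ is always finite.

\subsection{The energy of an integrand}

For a scalar or matrix function $g$ on $\RR$, write $\Delta g=g_{r'}-g_r$. Put
\[
d\fm=Hs\,(r'-r)^{-1-s}\one_{r<r'}\,dr\,dr',\qquad
\langle g,\tilde g\rangle=\int\Delta g\cdot\Delta\tilde g\,d\fm,\qquad
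[g]=\int|\Delta g|\,d\fm .
\]
The \emph{energy} of $g$ is $\cE(g)=\langle g,g\rangle$, a multiple of the squared
norm of the homogeneous Sobolev space $\dot H^{s/2}$. For a symmetric matrix $P$ we
put $\cE_P(g)=\langle g,Pg\rangle$. We write $\cE(g;I)$ and $[g;I]$ when the integral
is restricted to $I^2$. If $g$ takes values in a fixed finite set, then $|\Delta g|$
and $|\Delta g|^2$ are comparable. We use this without comment.

The pairs with exactly one point in an interval $I$ have $\fm$-measure $|I|^{2H}$.
Hence, for adjacent intervals $I$ and $I'$,
\begin{equation}\label{cut}
\begin{aligned}
\cE(g;I)\le\cE(g\one_I)&\le\cE(g;I)+\|g\|_\infty^2|I|^{2H},\\
\cE(g;I\cup I')&\le\cE(g;I)+\cE(g;I')+4\|g\|_\infty^2|I|^{2H}.
\end{aligned}
\end{equation}
By polarization, $\EE|\int g\,dB|^2=\cE(g)$ for step functions. This isometry defines
the Wiener integral of every bounded, compactly supported $g$ of finite energy
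(cf.\ \cite{PT}). Integrands on $[0,T]$ are extended by zero. Thus the last
requirement in the definition of admissibility is
\[
\cE(\vp^u)<\infty\ \text{ a.s.},\qquad\text{where }\vp^u=(a(u)-a_0)\one_{[0,T]} .
\]

Let $g$ be bounded and $\GG$-progressive, with a.s.\ finite energy. Define
\[
Z[g]_t=\int_0^tg_r\,dB_r,\qquad Z^\delta[g]_t=\int_0^tg_r\dot B^\delta_r\,dr,\qquad
\dot B_r^\delta=\delta^{-1}(B_{r+\delta}-B_r).
\]
Given $\cG_T$, both integrals are centered Gaussian, with second moment at most
$\cE(g\one_{[0,t]})$. By \eqref{cut}, the map $t\mapsto g\one_{[0,t]}$ is continuous in
energy. So if $\EE\,\cE(g)^{p/2}<\infty$, then $Z^\delta[g]\to Z[g]$ in the norm
$\|z\|_{(p)}=\sup_t\|z_t\|_p$. The covariance function of a component of
$\dot B^\delta$ is
\[
c_\delta(x)=\frac{|x+\delta|^{2H}+|x-\delta|^{2H}-2|x|^{2H}}{2\delta^2}.
\]
For bounded, compactly supported $\psi$ and $G$ with $\cE(\psi)<\infty$,
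\begin{equation}\label{cdelta}
|c_\delta(x)|\le C|x|^{-1-s},\qquad
\langle\psi,G\rangle_\delta:=\iint\psi_r\cdot G_{r'}\,c_\delta(r-r')\,dr\,dr'
=\langle\psi,G*\varrho_\delta\rangle,
\end{equation}
where $\varrho_\delta$ is the triangular probability density on $[-\delta,\delta]$.

\subsection{The cost as a function of the noise}

The letter $w$ denotes nonnegative random variables that are bounded in every $L^p$,
uniformly in the parameters being varied. It may change from line to line. Since $h$
is bounded, $\rho^u_T$ and $1/\rho_T^u$ are of this type. Let $\Xi\ge0$ be bounded in
$L^2$, and let $1/w_0$ be of type $w$. H\"older's inequality, applied to
$(w_0\Xi)^\beta\cdot ww_0^{-\beta}\Xi^{1-\beta}$, gives
\begin{equation}\label{holder}
\EE[w\,\Xi]\le C_\beta\big(\EE[w_0\Xi]\big)^\beta\qquad\text{for every }\beta\in(0,1).
\end{equation}

Let $\cZ$ be the space of $\RR^n$-valued $\FF$-progressive processes $z$ with
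$\|z\|_{(p)}<\infty$ for all $p$. A subset is called bounded if it is bounded in each
of these norms. Let $X(u,z)$ solve \eqref{state} with $\int_0^ta(u)\,dB$ replaced by
$z_t$. Let $\rho(u,z)$ be the corresponding density at time $T$, let $\Psi(u,z)$ be
the corresponding quantity in brackets in \eqref{cost}, and put
\[
F(u,z)=\rho(u,z)\Psi(u,z),\qquad\text{so that}\qquad J(u)=\EE F(u,Z[a(u)]).
\]
Suppose that {\bf(H3)} holds and that the path $y$ takes values in $V$. Adding $y$ to
$z$ leaves $\rho$ unchanged, and adds to $X$ the solution $\hat y$ of
$\hat y_t=y_t+\int_0^tA\hat y_r\,dr$. The derivative of $F$ in such a direction is
\begin{equation}\label{cascade}
DF(u,z)[y]=\rho\Big(\Phi_x(X_T)\hat y_T+\int_0^Tf_x(t,X_t,u_t)\hat y_t\,dt\Big).
\end{equation}

\begin{lemma}\label{l.sde}
The following hold uniformly in the controls and in $z$ in a bounded subset of $\cZ$.
Here $p\ge2$ is arbitrary, and $p'$ depends on $p$.
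\begin{enumerate}
\item[(a)] $F(u,\cdot)$ is twice differentiable in $L^p$ along directions in $\cZ$. The
maps $F$, $DF$, $D^2F$ are bounded and Lipschitz in $z$, where arguments are measured in
$\|\cdot\|_{(p')}$ and values in $L^p$.
\item[(b)] For $y,y'\in\RR^n$, put
$y^\top K(r,r')y'=D^2F[y\one_{[r,T]},y'\one_{[r',T]}]$. Then $K$ is $\frac12$-H\"older in
$L^p$ in each variable. For each $\alpha<1/2$, the symmetric matrix $P_r=K(r,r)$ has a
version with $|P_r|\le w$ and $|P_r-P_{r'}|\le w|r-r'|^\alpha$.
\item[(c)] If $z$ is measurable with respect to $\sigma(B)\vee\cG_T$, then for
$\beta\in(0,1)$,
\[
|\EE F(v,z)-\EE F(u,z)|\le C_\beta\big(\EE\,|\{t:u_t\ne v_t\}|\big)^\beta .
\]
\item[(d)] Assume {\bf(H3)}, and let $y\in V$. Then $y^\top K(r,r')$ is Lipschitz in $r$
in $L^p$. For every $z\in\cZ$, this Lipschitz constant and the $L^p$ bounds in {\rm(b)}
for $y^\top K$ and $y^\top P$ are at most $C|y|(1+\|z\|_{(p')})$.
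\end{enumerate}
\end{lemma}

The proof is in the appendix. The matrix $P_t$ is the Hessian of the weighted cost with
respect to a displacement of the state at time $t$. It plays the role of the second order
adjoint process of \cite{Peng,ZH}.

\section{Variation of the cost functional}

In Sections 3 and 5 we assume that
\begin{equation}\label{range}
\text{either $H>1/4$, or {\bf(H3)} holds.}
\end{equation}

\begin{lemma}\label{l.ibp}
Let $g$ and $\psi$ be bounded and $\GG$-progressive, with a.s.\ finite energy. Suppose
that $\cE(g)\le w$ and that the columns of $\psi$ lie in $V$. Let $P$ be computed at
$(u,Z^\delta[g])$. Then for $\beta\in(0,1)$, uniformly in $\delta$,
\[
\big|\EE\,DF(u,Z^\delta[g])\big[Z^\delta[\psi]\big]-\EE\langle\psi,Pg\rangle_\delta\big|
\le C_\beta\big(\EE\|\psi\|_{L^1}\big)^\beta .
\]
If {\bf(H3)} holds and $\cE(g)\le k$ for a number $k\ge1$, the constant is $O(\sqrt k)$.
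\end{lemma}

\begin{proof}
Let $y=\int_0^\cdot\dot y_r\,dr$ with $\dot y\in\cZ$, and approximate $y$ by its adapted
step interpolations. An $\cF_r$-measurable factor can be taken out of a derivative in a
direction supported by $[r,T]$. Hence
$DF[y]=\int_0^TDF[\dot y_r\one_{[r,T]}]\,dr$, and likewise in each argument of $D^2F$.

Take $y=Z^\delta[\psi]$. The fBm $B$ is independent of $(W,\zeta,u,g,\psi)$, so we may
integrate each $\dot B_r^{\delta,j}$ by parts with the Cameron--Martin formula. The
corresponding shift of $Z^\delta[g]$ is $\int_0^\cdot g^j_{r'}c_\delta(r-r')\,dr'$, where
$g^j$ is the $j$th column of $g$. Therefore
\[
\EE\,DF\big[Z^\delta[\psi]\big]
=\EE\iint\psi_r\cdot K(r,r')g_{r'}\,c_\delta(r-r')\,dr\,dr' .
\]
Replace $K(r,r')$ by $K(r',r')=P_{r'}$. Put $\alpha=1$ under {\bf(H3)} and $\alpha=1/2$
otherwise, so that $\alpha>s$ by \eqref{range}. By \eqref{cdelta} and Lemma
\ref{l.sde}(b),(d), the error is at most
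\[
C\iint_{[0,T]^2}\|\psi_r\|_{1/\beta}\,|r-r'|^{\alpha-1-s}\,dr\,dr'
\le C\big(\EE\|\psi\|_{L^1}\big)^\beta .
\]
The last assertion follows from Lemma \ref{l.sde}(d).
\end{proof}

For the rest of this section and in Section 5, $\bar u$ is an optimal control,
$\vp=\vp^{\bar u}$, and we assume that
\begin{equation}\label{moments}
\EE\,\cE(\vp)^p<\infty\qquad\text{for all }p .
\end{equation}
The process $P$ is computed at $(\bar u,Z[a(\bar u)])$. A \emph{window} is an interval
$I=[t,t+L]$ with $L\le1$, and $I^*=[t-2L,t+3L]$.

\begin{proposition}\label{p.exp}
Let $I$ be a window with $I^*\subset[0,T]$, and let $v$ be admissible and equal to
$\bar u$ outside $I$. Put $\psi=\vp^v-\vp$, $\ell=\|\psi\|_{L^1}$ and $e=\cE(\psi)$.
Suppose that $e\le wL^H$. Then for every $\beta\in(0,1)$,
\[
\Big|J(v)-J(\bar u)-\frac12\EE\big[\cE_{P_t}(\vp+\psi)-\cE_{P_t}(\vp)\big]\Big|
\le C_\beta L^{-s}(\Eu\ell)^\beta+C_\beta L^{H/2}(\Eu e)^\beta .
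\]
\end{proposition}

\begin{proof}
Put $g_\theta=a_0\one_{[0,T]}+\vp+\theta\psi$ for $\theta\in[0,1]$. By Lemma
\ref{l.sde}(c) and \eqref{holder}, $J(v)$ differs from $\EE F(\bar u,Z[g_1])$ by at most
$C(\Eu\ell)^\beta$.

Let $P^{\theta,\delta}$ be computed at $(\bar u,Z^\delta[g_\theta])$. By \eqref{cut} and
the hypothesis on $e$, we have $\|Z^\delta[g_\theta]-Z[g_0]\|_{(p)}\le C_pL^{H/2}$ once
$\delta$ is small. Only one value of $p$ is needed for a given $\beta$, so Lemma
\ref{l.sde}(a) allows us to write $|P_t^{\theta,\delta}-P_t|\le wL^{H/2}$. Consider
\[
G_r=P_r^{\theta,\delta}g_{\theta,r}-P_t(\vp_r+\theta\psi_r).
\]
On $I^*$ it equals $(P_r^{\theta,\delta}-P_t)g_{\theta,r}+P_ta_0$. By Lemma
\ref{l.sde}(b), its oscillation there is at most $wL^{H/2}$, and $|G|\le w$ everywhere.
For $\delta\le L$, split the last expression in \eqref{cdelta} according to whether
$r'-r\le L$ or not. This gives
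\[
|\langle\psi,G\rangle_\delta|\le wL^{H/2}e+wL^{-s}\ell .
\]
By Lemma \ref{l.ibp} and \eqref{holder}, the derivative of
$\EE F(\bar u,Z^\delta[g_\theta])$ in $\theta$ thus equals
$\EE\langle\psi,P_t(\vp+\theta\psi)\rangle_\delta$ up to the asserted error. Integrate
over $\theta$ and let $\delta\to0$.
\end{proof}

The next necessary condition explains the hypothesis of Section 5. It is not used in the
later proofs.

\begin{proposition}\label{p.leg}
For a.e.\ $t\in(t_0,T)$, almost surely, for all $v\in U$,
\[
\operatorname{tr}\big\{(a(v)-a(\bar u_t))^\top\,\EE[P_t|\cG_t]\,(a(v)-a(\bar u_t))\big\}\ge0 .
\]
\end{proposition}

\begin{proof}
The function $\Theta_r=\int|\vp_r-\vp_{r'}||r-r'|^{-1-s}dr'$ is a.s.\ integrable. So a.e.\
$t$ is a.s.\ a Lebesgue point of $\vp$ and $\Theta$. Fix such a $t>t_0$ and $O\in\cG_t$.
Let $\tau$ be the first time at which $\cE(\vp;[t,\cdot])$ reaches $\vare^{2H}$, capped at
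$t+\vare$. On $O$, replace $\bar u$ by $v$ during $[t,\tau)$. Then $e\le C\vare^{2H}$ and
$\ell\le C\vare$. With $L=\sqrt\vare$ and $\beta$ close to $1$, the error in Proposition
\ref{p.exp} is $o(\vare^{2H})$.

Put $I_\vare=[t,t+\vare]$. Almost surely $\int_{I_\vare}\Theta=O(\vare)$. Hence
$\tau=t+\vare$ for small $\vare$, $\langle\psi,P_t\vp\rangle=O(\vare)$, and
\[
\cE\big((\vp-\vp_t)\one_{I_\vare}\big)\le O(\vare)+
C\int_{I_\vare}|\vp_r-\vp_t|\operatorname{dist}(r,\partial I_\vare)^{-s}dr=o(\vare^{2H}).
\]
So $\vare^{-2H}(\cE_{P_t}(\vp+\psi)-\cE_{P_t}(\vp))$ tends to
$\one_O\operatorname{tr}\{(a(v)-a(\bar u_t))^\top P_t(a(v)-a(\bar u_t))\}$, and it is
bounded by $C|P_t|$. By optimality, the limit has nonnegative expectation.
\end{proof}

\section{A monotonicity formula for Poisson sampling}

Take a Poisson process on $\RR$ of rate $\mu$, and denote expectation over it by $\sE$.
Let $\lfloor r\rfloor$ be its last point in $(-\infty,r]$. The sample-and-hold version of
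a function $g$ is $g^\mu_r=g_{\lfloor r\rfloor}$. This operation preserves adaptedness and
creates no new values. Second order statistics of randomly sampled signals are a
classical subject; see \cite{BL}. What we need is the following integrated identity, and
above all the sign of its kernel.

\begin{lemma}\label{l.mono}
There is a function $\kappa$ on $(0,\infty)$, bounded above and below by positive
multiples of $x^{-1-s}(1+x)^{-2}$, with the following property. Put
\[
d\fm_\lambda=\lambda^2\kappa(\lambda(r'-r))\one_{r<r'}\,dr\,dr',\qquad
Y^P_\lambda(g)=\int\Delta g\cdot P\Delta g\,d\fm_\lambda .
\]
For every $g\in L^2(\RR)$ of finite energy, every symmetric $P$, and $0<\lambda<\lambda'$,
\begin{equation}\label{mono}
Y^P_{\lambda'}(g)-Y^P_\lambda(g)
=\int_\lambda^{\lambda'}\mu^{-s}\big(\cE_P(g)-\sE\,\cE_P(g^\mu)\big)\,d\mu .
\end{equation}
\end{lemma}

\begin{proof}
After diagonalizing $P$, we may take $g$ scalar and $P=1$. Put
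\[
R(x)=\int|g_{r+x}-g_r|^2dr,\qquad N(\nu)=\nu^2\int_0^\infty e^{-\nu x}R(x)\,dx .
\]
Then $N$ is smooth and $N(\nu)\le4\|g\|_{L^2}^2\,\nu$. With $c_*=Hs/\Gamma(1+s)$,
\[
\cE(g)=c_*\int_0^\infty N(\nu)\nu^{s-2}d\nu .
\]
Let $R^\mu$ and $N^\mu$ be the means of the same functions for $g^\mu$. By stationarity,
$R^\mu(x)=\sE R(\lfloor x\rfloor-\lfloor0\rfloor)$. Let $x$ be an independent exponential
variable of rate $\nu$. With probability $\mu/(\mu+\nu)$ there is a Poisson point in
$(0,x]$, and given this event, $\lfloor x\rfloor$ and $-\lfloor0\rfloor$ are independent
exponential variables of rates $\nu$ and $\mu$. Their sum has density
$\mu\nu(e^{-\nu y}-e^{-\mu y})/(\mu-\nu)$. On the complementary event,
$\lfloor x\rfloor=\lfloor0\rfloor$. Hence, for $\nu\neq\mu$,
\[
N^\mu(\nu)=\frac{\mu^2N(\nu)-\nu^2N(\mu)}{\mu^2-\nu^2}.
\]
The right side of \eqref{mono} is therefore the absolutely convergent integral
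\begin{equation}\label{double}
c_*\int_\lambda^{\lambda'}\int_0^\infty\Big(\frac\nu\mu\Big)^s\,
\frac{N(\mu)-N(\nu)}{\mu^2-\nu^2}\,d\nu\,d\mu .
\end{equation}
Restrict it to $|\log(\mu/\nu)|>\vare$, and put
\[
j_\vare(y)=\frac{y^{-s}}{1-y^2}\one_{|\log y|>\vare},\qquad
q_\vare(z)=\int_0^zj_\vare(y)\,dy-\one_{z>1}\int_0^\infty j_\vare(y)\,dy .
\]
Substitute $y=\mu/\nu$. The terms containing $N(\mu)$ and $N(\nu)$ become, respectively,
\[
-c_*\int_0^\infty j_\vare(y)\,dy\int_\lambda^{\lambda'}N(\mu)\frac{d\mu}\mu
\qquad\text{and}\qquad
c_*\int_0^\infty N(\nu)\int_{\lambda/\nu}^{\lambda'/\nu}j_\vare(y)\,dy\,\frac{d\nu}\nu .
\]
Their sum is $c_*\int_0^\infty N(\nu)\big(q_\vare(\lambda'/\nu)-q_\vare(\lambda/\nu)\big)\,d\nu/\nu$.
The functions $q_\vare$ are nonnegative, and as $\vare\downarrow0$ they increase to
\[
q(z)=\int_0^z\frac{y^{-s}}{1-y^2}\,dy\quad(z<1),\qquad
q(z)=\int_z^\infty\frac{y^{-s}}{y^2-1}\,dy\quad(z>1).
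\]
This function is positive and has a logarithmic singularity at $1$. It is comparable to
$z^{1-s}$ near $0$ and to $z^{-1-s}$ near $\infty$. So
$c_*\int_0^\infty N(\nu)q(\lambda/\nu)\,d\nu/\nu$ is finite, and \eqref{double} is its
increment between $\lambda$ and $\lambda'$. It equals $Y_\lambda^1(g)$ if we set
\[
\kappa(x)=c_*\int_0^\infty\nu e^{-\nu x}q(1/\nu)\,d\nu .
\]
The behavior of $q$ shows that $\kappa(x)$ is comparable to $x^{-1-s}$ for $x\le1$, and to
$x^{-3-s}$ for $x\ge1$.
\end{proof}

\begin{remark}
If sampling cannot lower the mean energy of $g$, then $Y^1_\lambda(g)$ is nonincreasing in
$\lambda$. For a step function, its limit as $\lambda\to\infty$ is a positive multiple of
the sum of the squared jumps.
\end{remark}

\section{The number of switches of an optimal control}

In this section we assume, besides \eqref{range} and \eqref{moments}, the
\emph{strengthened Legendre condition} on an interval $(T_1,T_2)\subset(0,T)$: there is
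$c>0$ such that, for a.e.\ $t\in(T_1,T_2)$, almost surely,
\begin{equation}\label{L}
y^\top\EE[P_t|\cG_t]\,y\ge c\,\EE[\rho_T^{\bar u}|\cG_t]\,|y|^2\qquad\text{for all }y\in V .
\end{equation}
When $\dim V=1$, this is the uniformly strict form of Proposition \ref{p.leg}. We use it as
follows. Let $\vartheta(r,r')\ge0$ be bounded, jointly measurable and
$\cG_{r'}$-measurable, and let it vanish unless $r'\in(T_1,T_2)$. Conditioning on
$\cG_{r'}$ gives
\begin{equation}\label{pos}
\EE\int\vartheta\,\Delta\vp\cdot P_{r'}\Delta\vp\,d\fm\ge c\,\Eu\int\vartheta\,|\Delta\vp|^2d\fm .
\end{equation}
All windows in this section satisfy $I^*\subset(T_1,T_2)$.

\subsection{The energy in a window}

\begin{lemma}\label{l.morrey}
For every $p$, we have $\|\cE(\vp;I)\|_p\le C_pL^H$.
\end{lemma}

\begin{proof}
Put $\tau_0=t$. Let $\tau_{k+1}$ be the first time at which $\cE(\vp;[\tau_k,\cdot])$
reaches $L^H$, capped at $t+L$. Put $I_k=[\tau_k,\tau_{k+1})$, $O_k=\{\tau_k<t+L\}$ and
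$\pi_k=\PP^{\bar u}(O_k)$.

Replace $\bar u$ by $u_0$ on $I_k$. Then $\psi=-\vp\one_{I_k}$,
$e\le CL^H\one_{O_k}$ and $\ell\le CL\one_{O_k}$. By \eqref{cut} and the H\"older
continuity of $P$,
\[
\cE_{P_t}(\vp+\psi)-\cE_{P_t}(\vp)
\le-\int_{I_k^2}\Delta\vp\cdot P_{r'}\Delta\vp\,d\fm+wL^{3H/2}\one_{O_k}.
\]
On $O_{k+1}$ we have $\cE(\vp;I_k)=L^H$. Optimality, Proposition \ref{p.exp},
\eqref{pos} and \eqref{holder} give
\[
cL^H\pi_{k+1}\le C_\beta\big(L^{3H/2}+L^{\beta-s}+L^{H/2+\beta H}\big)\pi_k^\beta .
\]
If $1-\beta\le H/4$, it follows that $\pi_{k+1}\le C_\beta L^{H/4}\pi_k^\beta$. Hence
$\pi_k\le C_{\beta,k}L^{(1+\beta+\dots+\beta^{k-1})H/4}$. Choose $\beta$ and $k$ so that this
exponent exceeds $2pH$. Outside $O_k$, \eqref{cut} gives $\cE(\vp;I)\le CkL^H$. On the other
hand, $\EE[\cE(\vp)^p\one_{O_k}]\le C\pi_k^{1/2}\le CL^{pH}$.
\end{proof}

\subsection{Sampling in a window}

For $\lambda\ge1/L$, put
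\[
d_\lambda(r)=\int_0^\infty\frac{|\vp_r-\vp_{r-x}|^2}{x^{1+s}(1+\lambda x)^2}\,dx,\qquad
D_I=\int_Id_\lambda(r)\,dr,\qquad
\eta_r=\sin\Big(\frac{\pi(r-t)}L\Big)\one_I(r).
\]
Note that $D_I\le C\cE(\vp;I)+CL^{2H}$ and $\int d_\lambda\le C\cE(\vp)$.

\begin{lemma}\label{l.window}
For $\lambda\ge1/L$ and $\beta\in(0,1)$,
\[
\EE\big[Y^{P_t}_{2\lambda}(\eta\vp)-Y^{P_t}_\lambda(\eta\vp)\big]
\le C_\beta\big(L^{-s}\lambda^{-s\beta}+L^{H/2}\big)\lambda^{1-s}(\Eu D_I)^\beta
+CL^{-1/2}\lambda^{-s/2}.
\]
\end{lemma}

\begin{proof}
Fix $\mu\in[\lambda,2\lambda]$. Take a Poisson process of rate $\mu$ and a uniform variable
$y\in(0,1)$, independent of each other and of everything else. Let $\sE$ average over both.
Extend $\bar u$ by $u_0$ to negative times. Let $v=\bar u^\mu$ on the interval
$I'=\{\eta^2>y\}$, and $v=\bar u$ elsewhere. Then
\[
\psi=\psi^\circ\one_{I'},\qquad\text{where }\psi^\circ=(\vp^\mu-\vp)\one_I .
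\]
For each value of the auxiliary variables, $v$ is admissible. If we add these variables to
$\cG_0$ and $\cF_0$, then \eqref{standing} still holds, and $J(v)\ge J(\bar u)$ by Fubini's
theorem.

\emph{Step 1: the size of the perturbation.} We claim that
\begin{equation}\label{size}
\sE\|\psi^\circ\|_{L^1}\le C\lambda^{-s}D_I,\qquad \sE e\le CD_I,\qquad
(\sE e^p)^{1/p}\le C_p\big(\cE(\vp;I)+L^{2H}\big).
\end{equation}
The first bound follows from
$\sE|\psi^\circ_r|=\int_0^\infty|\vp_r-\vp_{r-x}|\,\mu e^{-\mu x}dx$ for $r\in I$.

Number the Poisson points so that $z_0<t\le z_1<z_2<\cdots$, and call $Q_i=[z_i,z_{i+1})$ a
cell. On each cell $\vp^\mu$ is constant. Hence
$e\le C\sum_i[\psi^\circ\one_{Q_i\cap I'}]\le C(S_1+S_2+S_3)$, where
\begin{gather*}
S_1=\sum_i[\vp;Q_i\cap I],\qquad
S_2=\int_I|\psi_r^\circ|\operatorname{dist}(r,\partial I')^{-s}dr,\\
S_3=\sum_i\gamma_i,\qquad
\gamma_i=\int_{Q_i\cap I}|\vp_r-\vp_{z_i}|\operatorname{dist}(r,\partial Q_i)^{-s}dr .
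\end{gather*}
Two times at distance $x$ lie in the same cell with probability $e^{-\mu x}$, so
$\sE S_1\le CD_I$. The endpoints of $I'$ have densities bounded by $C/L$, so
$\sE S_2\le C(\lambda L)^{-s}D_I\le CD_I$. Finally,
\[
\sE S_3\le C\int_I\int_0^\infty|\vp_r-\vp_{r-x}|\,(x^{-s}+\mu^s)\,\mu e^{-\mu x}\,dx\,dr\le CD_I .
\]
This proves the second bound.

For the third, note that $S_1\le C\cE(\vp;I)$, and that $S_2$ and each $\gamma_i$ are at most
$CL^{2H}$. The variable $\gamma_i$ is a function of $(z_i,z_{i+1})$, and the points after
$z_{i+1}$ form a new Poisson process. Therefore
\[
\sE\Big[\sum_{j\ge i}\gamma_j\,\Big|\,z_0,\dots,z_{i+1}\Big]\le CL^{2H}+\sE S_3
\le C(L^{2H}+D_I)=:\bar\gamma .
\]
The energy inequality for adapted increasing processes \cite[Chapter VI]{DM} states that such
a bound implies $\sE S_3^p\le p!\,\bar\gamma^p$ for integers $p\ge1$. This proves \eqref{size}.

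By \eqref{size} and Lemma \ref{l.morrey}, Proposition \ref{p.exp} applies on the enlarged
space. It yields
\begin{equation}\label{opt}
\EE\,\sE\big[\cE_{P_t}(\vp)-\cE_{P_t}(\vp+\psi)\big]
\le C\big(L^{-s}\lambda^{-s\beta}+L^{H/2}\big)(\Eu D_I)^\beta .
\end{equation}

\emph{Step 2: averaging over $y$.} Let $P$ be any symmetric matrix. For a pair $(r,r')$, put
$m=\min(\eta_r,\eta_{r'})$. Both points lie in $I'$ with probability $m^2$, and exactly one does
with probability at most $2|\Delta\eta|$. Also
$\Delta(\eta g)=m\Delta g+O(|\Delta\eta|(|g_r|+|g_{r'}|))$ for any $g$. Consider the $y$-average
of the integrand of $\cE_P(\vp+\psi)-\cE_P(\vp)$, and the integrand of
$\cE_P(\eta\vp^\mu)-\cE_P(\eta\vp)$. Both are equal to
\[
m^2\,\Delta\psi^\circ\cdot P(2\Delta\vp+\Delta\psi^\circ)
+O\big(|P||\Delta\eta|(|\psi^\circ_r|+|\psi^\circ_{r'}|)\big).
\]
Since $|\Delta\eta|\le\min(1,\pi|r'-r|/L)$, integration and \eqref{size} give
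\begin{equation}\label{avg}
\big|\sE[\cE_P(\vp+\psi)-\cE_P(\vp)]-\sE[\cE_P(\eta\vp^\mu)-\cE_P(\eta\vp)]\big|
\le C|P|(\lambda L)^{-s}D_I .
\end{equation}
Taking $P=\mathrm{Id}$, we obtain in particular $\sE\,\cE(\eta\vp^\mu)\le C(1+\cE(\vp))$.

\emph{Step 3: sampling the cutoff.} The function $g=(\eta\vp)^\mu-\eta\vp^\mu=(\eta^\mu-\eta)\vp^\mu$
vanishes on the cells that do not meet $I$. On $Q_i$ it is $C/L$-Lipschitz and bounded by
$C|Q_i|/L$. So
\[
\sE\,\cE(g)\le CL^{-2}\,\sE\sum_{Q_i\cap I\ne\emptyset}|Q_i|^{3-s}\le CL^{-1}\lambda^{s-2}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{cutoff}
\big|\sE\,\cE_{P_t}((\eta\vp)^\mu)-\sE\,\cE_{P_t}(\eta\vp^\mu)\big|\le wL^{-1/2}\lambda^{s/2-1}.
\end{equation}
Together, \eqref{opt}, \eqref{avg}, \eqref{cutoff} and \eqref{holder} bound
$\EE[\cE_{P_t}(\eta\vp)-\sE\,\cE_{P_t}((\eta\vp)^\mu)]$ from above. Multiply by $\mu^{-s}$,
integrate over $[\lambda,2\lambda]$, and apply Lemma \ref{l.mono} path by path.
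\end{proof}

\subsection{Iteration over scales}

For a Lipschitz function $\chi\ge0$ with compact support in $(T_1,T_2)$, put
\[
M_\chi(\lambda)=\lambda^{1-s}\,\Eu\int\chi_r\,d_\lambda(r)\,dr,\qquad
\mathcal Y_\chi(\lambda)=\EE\int\chi_{r'}\,\Delta\vp\cdot P_{r'}\Delta\vp\,d\fm_\lambda .
\]
By \eqref{pos} and the lower bound on $\kappa$,
\begin{equation}\label{MY}
M_\chi(\lambda)\le C\,\mathcal Y_\chi(\lambda).
\end{equation}

\begin{lemma}\label{l.step}
Let $\chi'$ be another such function, equal to $1$ near the support of $\chi$. With
$\gamma=sH/16$, for all large $\lambda$,
\[
\mathcal Y_\chi(2\lambda)\le\mathcal Y_\chi(\lambda)+C\lambda^{-\gamma}\big(1+M_{\chi'}(\lambda)\big).
\]
\end{lemma}

\begin{proof}
Take $L=\lambda^{-s/4}$, so that $L^{H/2}=\lambda^{-2\gamma}$, and take $\beta=1-\gamma/2$. Use the
windows $I_j=[r_j,r_j+L]$ with $r_j=jL/2$. Their cutoffs satisfy $\sum_j\eta_j^2=1$. At most $C/L$
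of them have $\chi_{r_j}\ne0$, and for large $\lambda$ these lie in $\{\chi'=1\}$. The sums below run
over these windows. By concavity,
\[
\sum_j\lambda^{1-s}(\Eu D_{I_j})^\beta\le C\lambda^{2(1-\beta)}\big(1+M_{\chi'}(\lambda)\big).
\]
Also $L^{-s}\lambda^{-s\beta}\le\lambda^{-2\gamma}$ and $L^{-3/2}\lambda^{-s/2}=\lambda^{-s/8}$. So Lemma
\ref{l.window} gives
\begin{equation}\label{sum}
\EE\sum_j\chi_{r_j}\Big(Y_{2\lambda}^{P_{r_j}}(\eta_j\vp)-Y_\lambda^{P_{r_j}}(\eta_j\vp)\Big)
\le C\lambda^{-\gamma}\big(1+M_{\chi'}(\lambda)\big).
\end{equation}

Let $\lambda'\in\{\lambda,2\lambda\}$, and write
$\Delta(\eta_j\vp)=\eta_j(r')\Delta\vp+\vp_r\Delta\eta_j$. Since $\int_0^\infty x^2\kappa(x)\,dx<\infty$, we
have $\int|\Delta\eta_j|^2d\fm_{\lambda'}\le C/(\lambda L)$. Moreover
\[
\Big|\sum_j\chi_{r_j}\eta_j(r')^2P_{r_j}-\chi_{r'}P_{r'}\Big|\le wL^{H/2}\chi'_{r'} .
\]
Expand the square, and use the Cauchy--Schwarz inequality on the cross terms. This gives
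\begin{multline*}
\Big|\sum_j\chi_{r_j}Y^{P_{r_j}}_{\lambda'}(\eta_j\vp)
-\int\chi_{r'}\,\Delta\vp\cdot P_{r'}\Delta\vp\,d\fm_{\lambda'}\Big|\\
\le w\big(L^{H/2}+L^{-3/2}\lambda^{-1/2}\big)\Big(1+\lambda^{1-s}\int\chi'_r\,d_\lambda(r)\,dr\Big).
\end{multline*}
Here $L^{-3/2}\lambda^{-1/2}\le\lambda^{-1/8}\le\lambda^{-2\gamma}$. By \eqref{holder}, the expectation of the
right side is at most $C\lambda^{-\gamma}(1+M_{\chi'}(\lambda))$. With \eqref{sum}, this proves the lemma.
\end{proof}

The \emph{number of switches} of a control in an interval is the number of jumps there of its
right-continuous step version. It is infinite if no such version exists.

\begin{theorem}\label{t.reg}
Assume {\bf(H1)} and {\bf(H2)}. Suppose that either $1/4<H<1/2$, or $0<H<1/2$ and {\bf(H3)} holds. Let
$\bar u$ be an optimal control that satisfies the moment condition \eqref{moments}, and the Legendre
condition \eqref{L} on $(T_1,T_2)$. Then the number of switches of $\bar u$ in any compact subinterval of
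$(T_1,T_2)$ has finite expectation under $\PP^{\bar u}$.
\end{theorem}

\begin{proof}
Let $\lambda$ run through the powers of $2$. Suppose that $M_\chi(\lambda)=O(\lambda^\theta)$ for all $\chi$,
where $\theta\ge0$. This is true for $\theta=1-s$. Summing Lemma \ref{l.step} and using \eqref{MY}, we get
the same statement with exponent $\max(\theta-\gamma/2,0)$. After finitely many steps, $M_\chi(\lambda)$ is
bounded for every $\chi$.

Put
\[
g^\lambda_r=\lambda^2\int_{1/\lambda}^{2/\lambda}(\vp_r-\vp_{r-x})\,dx .
\]
Since $\vp$ takes finitely many values, $|g_r^\lambda|\le C\lambda^{1-s}d_\lambda(r)$. Also $g^\lambda$ converges,
in the sense of distributions, to $3/2$ times the derivative of $\vp$. By lower semicontinuity and Fatou's
lemma, the total variation of $\vp$ on any open interval where $\chi=1$ has finite expectation under
$\PP^{\bar u}$. By {\bf(H1)}, each switch contributes at least a fixed positive amount to this variation.
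\end{proof}

\section{Existence of an optimal control for cascade systems}

In this section {\bf(H3)} holds. For $y\in V$, formula \eqref{cascade} gives
\begin{equation}\label{autoL}
y^\top P_ty\ge c_0\,\rho\,|e^{A(T-t)}y|^2,
\end{equation}
so \eqref{L} holds on $(0,T)$. We show next that \eqref{moments} is also automatic.

\subsection{Moments of the energy}\label{s.mom}

Let $u$ be admissible, and put $\rho=\rho^u_T$ and $\varpi=\EE[\rho^{-1}|\cG_T]$. Both $\varpi$ and
$1/\varpi\le\EE[\rho|\cG_T]$ are of type $w$. Let $\psi$ be bounded and $\GG$-progressive, with a.s.\ finite
energy and columns in $V$. Write $\hat Z[\psi]$ for $\hat y$ when $y=Z[\psi]$. Given $\cG_T$, the vector
$\hat Z[\psi]_T=\int_0^Te^{A(T-r)}\psi_r\,dB_r$ is centered Gaussian. Its second moment is at least
$c\,\cE(\psi)-C\|\psi\|_{L^2}^2$, because multiplication by a bounded Lipschitz function is continuous on
$L^2\cap\dot H^{s/2}$. By the conditional Cauchy--Schwarz inequality,
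\begin{equation}\label{lower}
\EE\big[\rho|\hat Z[\psi]_T|^2\,\big|\,\cG_T\big]
\ge\frac{\big(\EE[|\hat Z[\psi]_T|\,|\,\cG_T]\big)^2}{\varpi}
\ge\frac{c\,\cE(\psi)-C\|\psi\|^2_{L^2}}{\varpi}.
\end{equation}
Now $X^u=X(u,a_0B)+\hat Z[\vp^u]$, and the first term is bounded in $\cZ$. If $y$ lies in the $x''$-space, then
$\Phi(x+y)\ge c_0|y|^2/4-C(1+|x|^2)$. Hence
\begin{equation}\label{coercive}
\EE[\cE(\vp^u)/\varpi]\le C(1+J(u)),\qquad \EE\,\cE(\vp^u)^{3/4}\le C(1+J(u)).
\end{equation}
The constant control $u_0$ has finite cost, so these quantities are finite for an optimal control.

\begin{lemma}\label{l.moments}
Every optimal control $\bar u$ satisfies \eqref{moments}.
\end{lemma}

\begin{proof}
Write $\vp=\vp^{\bar u}$, and define $\rho$ and $\varpi$ from $\bar u$. For $k\ge1$, let $\tau$ be the first
time at which $\cE(\vp;[0,\cdot])$ reaches $k$, capped at $T$. Put $O_k=\{\tau<T\}$ and $\pi_k=\PP(O_k)$. Let
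$v=\bar u$ before $\tau$ and $v=u_0$ afterwards. Put
\[
g=a(v)\one_{[0,T]},\qquad z=Z[g],\qquad\psi=\vp\one_{[\tau,T]},\qquad e=\cE(\psi).
\]
Then $\cE(g)\le Ck$. By optimality and convexity,
\begin{equation}\label{conv}
\EE F(v,z)\ge J(\bar u)\ge\EE F(\bar u,z)+\EE\,DF(\bar u,z)\big[Z[\psi]\big]
+\frac{c_0}2\EE\big[\rho|\hat Z[\psi]_T|^2\big].
\end{equation}
Here $DF$ is given by \eqref{cascade}. It is integrable, since $\|Z[\psi]\|_{(3/2)}<\infty$ by \eqref{coercive}.

Put $\hat y=\hat Z[\vp\one_{[0,\tau)}]$ and $\Psi_0=\Phi(\hat y_T)+\int_0^Tf(t,\hat y_t,u_0)\,dt$. By {\bf(H2)}, and
because $f_{x''x''}$ does not depend on the control, both $\Psi(v,z)$ and $\Psi(\bar u,z)$ are within $w\sqrt k$
of $\Psi_0$. The variable $\one_{O_k}\Psi_0$ is $\cF_\tau$-measurable, and the two density martingales agree at
$\tau$. Outside $O_k$ the two controls agree. Therefore
\begin{equation}\label{first}
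\EE F(v,z)-\EE F(\bar u,z)\le C_\beta\sqrt k\,\pi_k^\beta .
\end{equation}

The term with $DF$ in \eqref{conv} is the limit of $\EE\,DF(\bar u,Z^\delta[g])[Z^\delta[\psi]]$ as $\delta\to0$. By
Lemma \ref{l.ibp}, the latter is within $C_\beta\sqrt k\,\pi_k^\beta$ of
\[
\EE\langle\psi,P\vp\one_{[0,\tau)}\rangle_\delta+\EE\langle\psi,Pa_0\one_{[0,T]}\rangle_\delta ,
\]
where $P$ is computed at $(\bar u,Z^\delta[g])$. Only the rows $y^\top P$ with $y\in V$ enter these pairings. By Lemma
\ref{l.sde}(d), their supremum norms and their H\"older norms of any order below $1/2$ are at most $w\sqrt k$. In the
first pairing, the two functions are supported on opposite sides of $\tau$. So \eqref{cdelta} bounds it by
$w\sqrt k\,\one_{O_k}$. For the second, fix $\alpha$ with $s/2<\alpha<\min(s,1/2)$. The relevant rows of
$Pa_0\one_{[0,T]}$ have $\dot H^\alpha$ norm at most $w\sqrt k$. By Plancherel's theorem and interpolation between $L^2$
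and $\dot H^{s/2}$,
\[
|\langle\psi,Pa_0\one_{[0,T]}\rangle_\delta|\le w\sqrt k\,\|\psi\|_{\dot H^{s-\alpha}}\le w\sqrt k\,e^\theta,
\qquad\theta=1-\alpha/s\in(0,1/2).
\]
For any $c'>0$, Young's inequality bounds this by $c'e/\varpi+wk^{1-\vare}\one_{O_k}$, where
$\vare=1-1/(2-2\theta)\in(0,1/2)$. Insert these estimates, \eqref{first} and \eqref{lower} into \eqref{conv}. Since
$\EE[e/\varpi]<\infty$, we may absorb the term with $c'$, and we obtain
\[
\EE[e/\varpi]\le C_\beta k^{1-\vare}\pi_k^\beta .
\]
On $O_{2k}$ we have $e\ge k-C$, by \eqref{cut}. So \eqref{holder} gives
$\pi_{2k}\le C_\beta(k^{-\vare}\pi_k^\beta)^\beta$ for large $k$. Since $\beta<1$ is arbitrary, $\pi_k=O(k^{-p})$ with
$p\ge0$ implies $\pi_k=O(k^{-p-\vare/2})$. Thus $\pi_k$ decays faster than every power of $k$. Finally,
$\{\cE(\vp;[0,T])>k\}\subset O_k$.
\end{proof}

\subsection{Wide-sense controls}

We return to the observation filtration $\GG$. Put $\omega=(\zeta,\tilde B)$, and regard the path of a control as an
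element of the Polish space $L^1([0,T];U)$. In the spirit of \cite{FP}, a \emph{wide-sense control} is a law $\QQ$ of
$(\omega,u)$ with three properties. The law of $\omega$ is the given one. Almost surely, $u=u_0$ on $[0,t_0)$ and
$\cE(\vp^u)<\infty$. Finally, for every $t$,
\begin{equation}\label{causal}
\EE[\Theta|\omega]\ \text{ is $\cG_t$-measurable for each bounded measurable function $\Theta$ of }u|_{[0,t]} .
\end{equation}

Adjoin an independent pair $(B,W)$. Let $\GG'$ be the usual augmentation of $\cG_t\vee\sigma(u|_{[0,t]})$. Let $\FF'$ be
that of $\cG'_t\vee\sigma(B,\tilde B,W|_{[0,t]},\zeta|_{[0,t]})$. Property \eqref{causal} extends to all bounded
$\cG'_t$-measurable $\Theta$. It follows that $(W,\zeta)$ is an $\FF'$-Brownian motion, that \eqref{standing} holds for
$\GG'$, and that every admissible control for $\GG'$ again defines a wide-sense control.

The path $u$ has a $\GG'$-progressive representative, whose cost depends only on $\QQ$. We denote it by $J(\QQ)$. It is
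affine in $\QQ$, because the stochastic integrals constructed under a mixture of two laws serve for both. A minimizer of
$J(\QQ)$ is an optimal control for its own filtration $\GG'$.

\begin{lemma}\label{l.wide}
The wide-sense minimizers form a nonempty convex set, compact for weak convergence.
\end{lemma}

\begin{proof}
It suffices to show that each set $\{J(\QQ)\le c\}$ is compact. Control paths of bounded energy form compact sets in $L^1$,
by {\bf(H1)} and the compact embedding of fractional Sobolev spaces. So \eqref{coercive} gives tightness.

Let $\QQ_i\to\QQ$ with $J(\QQ_i)\le c$. The energy is $\QQ$-a.s.\ finite, by \eqref{coercive} and lower semicontinuity.
Condition \eqref{causal} says that $\EE[\Theta(\Xi-\EE[\Xi|\cG_t])]=0$ for all bounded continuous $\Theta$ and all bounded
measurable $\Xi=\Xi(\omega)$. This passes to the limit, since the law of $\omega$ is fixed. It remains to prove that
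$J(\QQ)\le c$.

Realize $(\omega_i,u^i)\to(\omega,u)$ almost surely on a space $\Omega_1$, and place $(B,W)$ on an independent factor
$\Omega_2$. By Gronwall's lemma, $X^i:=X(u^i,a_0B)$ converges to $X(u,a_0B)$ uniformly in probability. We use the following
standard fact \cite[Lemma 2.1]{DGT}. If Brownian motions converge uniformly in probability, and integrands adapted to their
respective filtrations converge in $L^2(dt)$ in probability, then the It\^o integrals converge in probability. It shows that
the densities $\rho_i$ converge to $\rho$ in probability. Pass to a subsequence along which both convergences are almost sure.

Fix a point of $\Omega_1$ outside a null set. Let $J_i$ and $J_\infty$ be the expectations over $\Omega_2$ of the weighted
costs. By Fatou's lemma, it is enough to show that $J_\infty\le\liminf J_i$. We may assume that $J_i$ converges to a finite
limit. By Egorov's theorem, there is an event $O\subset\Omega_2$, of probability as close to $1$ as we wish, on which $X^i$
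and $\rho_i^{\pm1}$ converge uniformly to bounded limits.

Write $\hat Z^i=\hat Z[\vp^{u^i}]$ and $\hat Z=\hat Z[\vp^u]$. The Gaussian vectors $\hat Z_T^i$ are bounded in $L^2(O)$, so their
variances are bounded. Hence the energies $\cE(\vp^{u^i})$ are bounded. Thus $\hat Z^i_t\to\hat Z_t$ weakly in $L^2(\Omega_2)$,
with bounds uniform in $t$. By convexity,
\[
\Phi(X^i_T+\hat Z^i_T)\ge\Phi(X_T^i+\hat Z_T)+\Phi_x(X^i_T+\hat Z_T)(\hat Z^i_T-\hat Z_T),
\]
and similarly for $f$. After multiplication by $\one_O\rho_i$, the gradients converge strongly in $L^2$, so the linear terms have
expectations tending to zero. The costs are nonnegative, and therefore $\liminf J_i$ is at least the contribution of $O$ to
$J_\infty$. Let the probability of $O$ tend to $1$.
\end{proof}

\subsection{Removal of the randomization}

We can now prove the main theorem. The last step extends, to successive switches, the classical fact that the extreme randomized
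stopping times are the ordinary ones; see \cite{BC,EMS}.

\begin{theorem}\label{t.exist}
Assume {\bf(H1)}--{\bf(H3)}, $0<H<1/2$ and $t_0>0$. Then $J$ attains its minimum over the admissible controls, which are adapted to
the observation $\xi$. This minimum equals the minimum over wide-sense controls. For every optimal control $\bar u$ and every $T'<T$,
the number of switches of $\bar u$ in $[0,T']$ has finite expectation under $\PP^{\bar u}$.
\end{theorem}

\begin{proof}
Controls are constant on $[0,t_0)$. So the last assertion follows from \eqref{autoL}, Lemma \ref{l.moments} and Theorem \ref{t.reg}.
It holds equally for wide-sense minimizers, with $\GG'$ in place of $\GG$.

By Lemma \ref{l.wide} and the Krein--Milman theorem, the set of wide-sense minimizers has an extreme point $\QQ$. We show that $u$ is
$\QQ$-a.s.\ a function of $\omega$. By \eqref{causal}, it is then $\GG$-adapted, which proves the theorem.

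Take the right-continuous step version of $u$ on $[0,T)$, and put $u_T=u_0$. Let $\tau_0=0$ and
\[
\tau_{k+1}=\inf\{t>\tau_k:u_t\ne u_{\tau_k}\}\wedge T .
\]
These are $\GG'$-stopping times. Since the switches are locally finite, $\tau_k\uparrow T$. Suppose that $\tau_k$ and the stopped path
$u_{\cdot\wedge\tau_k}$ are functions of $\omega$, as they are for $k=0$. Put $\tau=\tau_{k+1}$.

Let $\Xi$ be a function of $(\omega,u)$ such that
\begin{equation}\label{split}
|\Xi|\le1,\qquad\EE[\Xi|\omega]=0,\qquad\Xi\one_{\tau\le t}\text{ is $\cG_t'$-measurable for every }t.
\end{equation}
We claim that $\Xi=0$. Let $\Theta$ be as in \eqref{causal}, and let $\Theta_k$ be its value on the path $u_{\cdot\wedge\tau_k}$. Then
$\Theta_k$ is a function of $\omega$, and $\Theta=\Theta_k$ on $\{\tau>t\}$. Therefore
\[
\EE[\Theta\,\Xi|\omega]=\EE\big[(\Theta-\Theta_k)\,\Xi\one_{\tau\le t}\big|\omega\big],
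\]
which is $\cG_t$-measurable. So $(1+\Xi)\QQ$ and $(1-\Xi)\QQ$ are wide-sense controls. Their costs average to the minimum, so both are
minimizers. Since $\QQ$ is extreme, the claim follows.

Let $\Gamma_t=\QQ(\tau\le t|\omega)$, a right-continuous, increasing, $\GG$-adapted process with $\Gamma_T=1$. Take
$\Xi=1-\Gamma_\tau-\Gamma_{\tau-}$. Then
\[
\EE[\Xi\one_{\tau\le t}|\omega]=\int_{[0,t]}(1-\Gamma_r-\Gamma_{r-})\,d\Gamma_r=\Gamma_t(1-\Gamma_t).
\]
Taking $t=T$ shows that \eqref{split} holds. Hence $\Xi=0$, and $\Gamma$ takes only the values $0$ and $1$. Thus $\tau$ is a function of
$\omega$, and it is a $\GG$-stopping time.

Next, for $v\in U$, take $\Xi=\one_{u_\tau=v}-\QQ(u_\tau=v|\omega)$. It satisfies \eqref{split}, because
$\QQ(u_\tau=v|\omega)\one_{\tau\le t}=\QQ(u_\tau=v,\tau\le t|\omega)$ is $\cG_t$-measurable. So $u_\tau$ is also a function of $\omega$. This
completes the induction. Since $\tau_k\uparrow T$, the whole path is a function of $\omega$.
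\end{proof}

\section{The case of $H\ge1/2$}

For $H\ge1/2$, every bounded measurable function $g$ on $[0,T]$ is a Wiener integrand. For scalar $g$, the variance $\mathcal V(g)$ of
$\int g\,dB$ is $\int g^2$ if $H=1/2$. If $H>1/2$, it is $H(2H-1)\iint g_rg_{r'}|r-r'|^{2H-2}dr\,dr'$.

\begin{proposition}\label{p.sharp}
Let $H\in[1/2,1)$ and $t_0\in(0,T)$. There is a system satisfying {\bf(H1)}--{\bf(H3)} that has no optimal control. There is another whose
unique optimal control has infinitely many switches in every nonempty open subinterval of $(t_0,T)$.
\end{proposition}

\begin{proof}
Take $U=\{-1,0,1\}$, $u_0=0$, $h=0$, $x_0=0$, and
\[
dX'_t=u_t\,dt,\qquad dX''_t=u_t\,dB_t,\qquad\Phi(x)=(x'')^2 .
\]
First let $f=(x')^2+2(1-u^2)$. Then
\[
J(u)=2t_0+\EE\Big[\mathcal V(u)+\int_{t_0}^T\big((X_t')^2+2(1-u_t^2)\big)\,dt\Big].
\]
Let $u$ alternate between $1$ and $-1$ on subintervals of $[t_0,T]$ of equal length, and let this length tend to zero. Then $X'\to0$
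uniformly. If $H>1/2$, then also $\mathcal V(u)\to0$, since the kernel is integrable. So the infimum is $2t_0$ for $H>1/2$. For $H=1/2$ it is
$t_0+T$. In either case, attaining it requires both $X'\equiv0$ and $|u|=1$ a.e.\ on $[t_0,T]$, which is impossible.

Now let $g:[0,T]\to\{-1,1\}$ be a Borel function that is not a.e.\ constant on any interval. Take $f=M(1-g_tu)=M|u-g_t|$. For $H\ge1/2$,
\[
|\mathcal V(u)-\mathcal V(g\one_{[t_0,T]})|\le C\int_{t_0}^T|u_t-g_t|\,dt .
\]
So for $M>C$, the unique optimal control is $g\one_{[t_0,T]}$.
\end{proof}

The data of the first example do not depend on $H$. By Theorem \ref{t.exist}, that problem has an optimal control if and only if $H<1/2$.

\section{Appendix}

\emph{Proof of Lemma \ref{l.sde}.}

(a) We use the classical $L^p$-differentiability of solutions of It\^o equations with respect to a parameter, valid for adapted coefficients
with bounded continuous derivatives and an adapted free term \cite[Chapter 2]{K}. The variations in the directions $y,y'\in\cZ$ solve
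\begin{align*}
X^y_t&=y_t+\int_0^tb_xX^y\,dr+\int_0^t\sigma_xX^y\,dW,\\
X_t^{yy'}&=\int_0^t\big(b_xX^{yy'}+b_{xx}(X^y,X^{y'})\big)\,dr
+\int_0^t\big(\sigma_xX^{yy'}+\sigma_{xx}(X^y,X^{y'})\big)\,dW .
\end{align*}
The derivatives of $\log\rho$ and $\Psi$ follow by the chain rule. By {\bf(H2)}, the coefficients in all these expressions are bounded and
Lipschitz in $x$, except for $\Phi,f$, which grow at most quadratically, and $\Phi_x,f_x$, which are Lipschitz. The Burkholder--Davis--Gundy,
Gronwall and H\"older inequalities give (a).

(b) Let $y=y_0\one_{[r,r')}$ with $|y_0|=1$ and $r<r'\le T$. Then $y_T=0$ and $\|X^y-y\|_{(p)}\le C|r'-r|^{1/2}$. Hence
\[
\|X_T^y\|_p+\Big(\int_0^T\|X^y_t\|_p^2\,dt\Big)^{1/2}\le C|r'-r|^{1/2}.
\]
For bounded $y'$, it follows that $\|X^{yy'}\|_{(p)}\le C|r'-r|^{1/2}$. Every term of $DF[y]$ and $D^2F[y,y']$ contains $X^y$ or $X^{yy'}$,
either at time $T$ or under an integral. So both are $O(|r'-r|^{1/2})$ in $L^p$. Symmetry of $D^2F$ and Kolmogorov's criterion give (b).

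(c) Let $S=\{t:u_t\ne v_t\}$. For $\theta\in[-1,1]$, modify the system with control $u$ on $S$: multiply $\sigma$ by $\theta$, and multiply $b$
and $f$ by $\theta^2$. Call the resulting state and functional $X^\theta$ and $F_\theta$. Then $F_1=F(u,z)$, and $F_0$ is the same for $u$ and $v$.

By \eqref{standing}, $W$ is independent of $(u,v,z,\zeta)$. Reversing the sign of $dW$ on $S$ therefore preserves the joint law. Thus
$\EE F_\theta$ is even in $\theta$, and
\[
|\EE F_1-\EE F_0|\le\tfrac12\sup_\theta|\EE\,\partial_\theta^2F_\theta| .
\]
Put $\Xi=\int_S(1+|X^\theta_t|^2)\,dt$, and let $q\in(1,2)$. In the linear equation for $\partial_\theta X^\theta$, the forcing terms are bounded by
$C(1+|X^\theta|)\one_S$. In the equation for $\partial^2_\theta X^\theta$, the diffusion forcing is bounded by
$C(\one_S|\partial_\theta X^\theta|+|\partial_\theta X^\theta|^2)$, and the drift forcing by this quantity plus $C(1+|X^\theta|)\one_S$. Hence
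\[
\big\|\sup_t|\partial_\theta X_t^\theta|\big\|_{2q}^2+\big\|\sup_t|\partial_\theta^2X^\theta_t|\big\|_q
+\|\partial_\theta\log\rho\|_{2q}^2+\|\partial_\theta^2\log\rho\|_q\le C\|\Xi\|_q .
\]
Moreover,
\[
|\partial_\theta\Psi|\le w\big(\sup_t|\partial_\theta X^\theta_t|+\Xi^{1/2}\big),\qquad
|\partial^2_\theta\Psi|\le w\big(\sup_t|\partial^2_\theta X_t^\theta|+\sup_t|\partial_\theta X^\theta_t|^2+\Xi\big).
\]
So $|\EE\,\partial_\theta^2F_\theta|\le C\|\Xi\|_q$. If $q$ is close enough to $1$, H\"older's inequality on $[0,T]\times\Omega$ gives
$\|\Xi\|_q\le C(\EE|S|)^\beta$. The same argument applies to $v$, which proves (c).

(d) For $y\in V$, formula \eqref{cascade} reads
\[
DF[y\one_{[r,T]}]=\rho\Big(\Phi_x(X_T)e^{A(T-r)}y+\int_r^Tf_x(t,X_t,u_t)e^{A(t-r)}y\,dt\Big).
\]
Its derivative in the direction $y'\one_{[r',T]}$ is $y^\top K(r,r')y'$. The variable $r$ occurs only in the exponentials and in the limit of
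integration, so this derivative is Lipschitz in $r$ in $L^p$. The bounds on $\rho$, on its derivative and on the first variation of $X$ do not
depend on $z$. The only other unbounded factors are $\Phi_x$ and $f_x$, which occur linearly and grow at most linearly. Repeating the estimates
in (b) gives the factor $1+\|z\|_{(p')}$.
\qed

\end{document}
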